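\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\eb}{\bar\varepsilon}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}
\begin{center}
{\bf\Large When Labels Improve Manifold Learning:\\[3pt]
Minimax Exponents for Supervised Unfolding of Functional Data}
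\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Supervised manifold learning lets class labels shape a low-dimensional representation of the data. We determine how much this can gain. The curves lie on an unknown $C^k$ manifold, $k\ge2$, that is isometric to a convex subset of $\R^d$, and their density is known only to be bounded above and below. Suppose that $n$ curves are observed without error and that two classes are separated by a hyperplane in the isometric coordinates. For $d>k$, the minimax classification error is $n^{-\{d+k(d-1)\}/d^2+o(1)}$. It is attained by a linear classifier after a nearly isometric embedding that depends on the labels. The best unsupervised embedding of fixed dimension, followed by a linear classifier, attains only $n^{-k/d+o(1)}$. Labels also improve the coordinates themselves. Under a full-rank multinomial logistic model with $d>2k$, the minimax error of the coordinate map, up to an affine transformation, is $n^{-(k+1)/(d+2)+o(1)}$ with labels and $n^{-k/d+o(1)}$ without them. The general results allow label noise, additional unlabeled curves and bounded errors in the curves. The estimators are not designed for efficient computation.
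\end{abstract}

\section{Introduction}

Functional data are usually classified through a finite-dimensional representation of the curves. The most common one consists of principal component scores \citep{DH12,DMY17}. When the curves vary along a nonlinear family of low dimension, it is natural to use coordinates on that manifold instead \citep{CM12,LY21}. \citet{TZ25} proposed that these coordinates be learned with the help of the labels. They add a penalty to the geodesic distances between curves of different classes, embed the penalized distances in $\R^d$, and apply a simple classifier to the result.

Their reasoning has two parts. First, a complicated class boundary may become a hyperplane once the manifold is unfolded, as in their example of two Swiss rolls. Second, the errors in an estimated unfolding may bend this hyperplane again, and the labels should help to straighten it. Their theory does not test this reasoning. The label penalty enters their bounds only as an error term that must vanish, and the resulting classification rate is at best the usual nearest neighbor rate. This leaves the basic question open. Can a supervised embedding do anything that no unsupervised embedding can do, and if so, how much?

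In this article, we answer the question for $C^k$ manifolds that are isometric to a convex set, sampled from an unknown density that is bounded above and below. We find the minimax exponents of two problems, with and without supervision of the embedding. The first problem is classification when the Bayes boundary is a hyperplane in the unknown coordinates. For exactly observed curves, whenever unsupervised unfolding followed by a linear classifier misses the parametric exponent, supervision gives a strictly better exponent. The second problem is estimation of the coordinates, up to an affine map, when the labels follow a multinomial logistic model. With $n$ exactly observed labeled curves and $d>2k$, the labels improve the exponent from $k/d$ to $(k+1)/(d+2)$.

Both results have the same cause. From $N$ unlabeled curves one can recover the coordinates up to a deformation whose \emph{Lipschitz constant} is about $N^{-k/d}$. The error is therefore very small locally and accumulates over long distances. Labels are most informative over long distances, where many of them can be pooled. The main difficulty is to prove that the unlabeled curves carry essentially no information about this deformation.

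The closest results on unsupervised learning are those of \citet{AC20} and \citet{ABL23}. The former give minimax rates for isometric manifold learning when $k=2$, with a lower bound for a worst-case deterministic design. The latter give minimax rates for geodesic distances on $C^k$ manifolds under random sampling, without assuming flatness. Neither considers labels. For supervised embeddings, \citet{VG18} and \citet{OV19} bound the classification error in terms of class separation and the regularity of an interpolator, but do not compare with the best unsupervised method. It is known that local methods adapt to a manifold without estimating it \citep{BL07,LW07}, although knowledge of a sufficiently complicated manifold can help \citep{Ni13}. Unlabeled curves are used through a density-sensitive distance by \citet{TJZ26}. These works ask how geometry helps to predict labels. To our knowledge, a minimax gain in the opposite direction has not been established for isometric manifold learning.

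Section~\ref{sc_model} gives the model and the idea of the method. Section~\ref{sc_est} defines the estimators, Section~\ref{sc_theo} states the results, and Section~\ref{sc_dis} discusses their limits. All proofs are in the Appendix.

\section{Supervised Unfolding}\label{sc_model}

\subsection{Model}

Fix integers $d,k\ge2$ and a constant $L\ge1$. We write $|\cdot|$ for the Euclidean norm, for cardinality and for volume, and $\|\cdot\|$ for the norm of $L^2=L^2([0,1])$ and for operator norms. The closed $r$-neighborhood of $\cU\subset\R^d$ is $\cU^r$.

A pair $(\cU,f)$ is \emph{admissible} if $\cU\subset B(0,L)\subset\R^d$ is compact and convex with volume at least $1/L$, and $f:\cU^{1/L}\to L^2$ is a $C^k$ map such that
\[
Df^*Df=I_d,\qquad \|D^jf\|\le L\quad(2\le j\le k),\qquad \|f(z)-f(z')\|\ge|z-z'|/L .
\]
Then $\cM=f(\cU)$ is a functional manifold. Its coordinate map $\mu=f^{-1}$ is isometric, in the sense that $|\mu(x)-\mu(x')|$ is the geodesic distance between $x$ and $x'$ on $\cM$.

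\begin{assum}\label{as1}
The curve is $X=f(Z)$, where $(\cU,f)$ is admissible and $Z$ has a density on $\cU$ with values in $[1/L,L]$. The observed curve $\hat X$ satisfies $\|\hat X-X\|\le\sigma$ and is conditionally independent of the label $Y$ given $X$.
\end{assum}

Here $0\le\sigma\le1/4$ bounds the error left by presmoothing. The set $\cU$, the map $f$, the density and the error mechanism are unknown. From independent copies of $(\hat X,Y)$ we observe $N$ curves and the first $n$ labels, where $n\le N\le n^d$. The usual supervised setting is $N=n$. Throughout,
\[
\ep=N^{-k/d}.
\]

We consider two models for the labels. The first says that the Bayes boundary is linear after unfolding. Let $\eta(x)=P(Y=1\mid X=x)$ and fix $\alpha\ge0$.

\begin{assum}\label{as2}
The label lies in $\{0,1\}$. For some $g(z)=\theta^\top z-b$ with $|\theta|=1$ and $|b|\le L$, almost surely $2\eta(X)-1$ has the sign of $g(Z)$ and
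\[
L^{-1}|g(Z)|^\alpha\le|2\eta(X)-1|\le L|g(Z)|^\alpha .
\]
\end{assum}

This is a two-sided margin condition as in \citet{CN08}. The case $\alpha=0$ includes classes that a hyperplane separates perfectly. With $H^*=\one\{\eta>1/2\}$, the excess risk of a classifier $H$ is
\begin{align}
\cE(H)&=P\{H(\hat X)\ne Y\}-P\{H^*(X)\ne Y\}\notag\\
&=E\big[|2\eta(X)-1|\,\one\{H(\hat X)\ne H^*(X)\}\big].\label{eq_excess}
\end{align}

In the second model, the labels depend on every coordinate.

\begin{assum}\label{as3}
The label lies in $\{0,\dots,M-1\}$ for a fixed $M\ge d+1$. Given $X$, the vector of log-odds against class $0$ is $AZ+b$. The unknown matrix $A\in\R^{(M-1)\times d}$ has its $d$ singular values in $[1/L,L]$, and $|b|\le L$.
\end{assum}

We measure the error of an embedding $\hat\mu:L^2\to\R^d$ at a new curve by
\[
\cL(\hat\mu)=\inf_T E\,|T\{\hat\mu(\hat X)\}-\mu(X)|^2 ,
\]
where $T$ ranges over the affine maps of $\R^d$. Both $\cE$ and $\cL$ are computed conditionally on the training data. An embedding is \emph{unsupervised} if it is constructed from the $N$ curves alone.

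\subsection{Main Method}

We first construct an unsupervised coordinate map $\tilde\mu$. We then use the labels to choose an embedding
\begin{equation}\label{eq_deform}
\hat\mu=(\mathrm{id}+\hat\psi)\circ\tilde\mu ,
\end{equation}
where $\hat\psi:\R^d\to\R^d$ has a Lipschitz constant of order $\xi$. The parameter $\xi$ limits the relative change in distances that the labels may cause. It governs the balance, emphasized by \citet{TZ25}, between preserving the geometry and separating the classes.

The following heuristic explains the rate. On a cube of side $\rho$, a $\xi$-Lipschitz deformation is a translation up to an error $\xi\rho$. If the labels are noiseless, those in the cube locate the boundary to within $1/(n\rho^{d-1})$. Balancing the two gives an error $(\xi^{d-1}/n)^{1/d}$, which is smaller than $\xi$ when $\xi>1/n$.

\section{Estimation}\label{sc_est}

The estimators may depend on $d,k,L,\alpha$ and $\sigma$. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n$, $N$, $\sigma$ or the distribution of the data.

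\subsection{Unsupervised Unfolding}

Put $\eb=(\log N/N)^{k/d}+\sigma$. Fix a sequence of admissible pairs whose images are dense, in Hausdorff distance, among all admissible manifolds. Let $(\tilde\cU,\tilde f)$ be the first pair whose image is within $\eb$ of every $\hat X_i$ with $i>N/2$. It exists because $\eb>\sigma$. Define $\tilde\mu(x)$ as the lexicographically first minimizer of $\|\tilde f(u)-x\|$ over $u\in\tilde\cU^{1/L}$. Thus $\tilde\mu$ takes values in $B(0,2L)$. The idea of projecting onto an interpolating manifold is taken from \citet{AC20}.

\subsection{Supervised Correction}

This step uses the pairs $(\tilde\mu(\hat X_i),Y_i)$ with $i\le n/2$. These observations were not used in the first step. A $t$-net of a class of functions will mean a smallest subset that approximates every member within $t$, uniformly on $B(0,2L)$.

Under Assumption~\ref{as2}, consider the functions
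\begin{equation}\label{eq_class1}
G(u)=\theta^\top u-\chi(u-\theta\theta^\top u),
\end{equation}
where $|\theta|=1$ and $\chi:\theta^\perp\to\R$ is $2\xi$-Lipschitz with $|\chi(0)|\le10L^2$. In a $t$-net of this class, choose the function $\hat G$ for which $\one\{\hat G>0\}$ makes the fewest training errors. Define $\hat\mu$ by \eqref{eq_deform} with $\hat\psi(u)=-\hat\theta\{\hat\chi(u-\hat\theta\hat\theta^\top u)-\hat\chi(0)\}$. The classifier
\[
\hat H(x)=\one\{\hat G(\tilde\mu(x))>0\}=\one\{\hat\theta^\top\hat\mu(x)>\hat\chi(0)\}
\]
is linear in the supervised coordinates.

Under Assumption~\ref{as3}, let $\mathsf S(v)$ be the probability vector with log-odds $v$. Consider the functions
\begin{equation}\label{eq_class2}
G(u)=A'\{u+\psi(u)\}+b',
\end{equation}
where $\|A'\|\le L$, $|b'|\le10L^2$, and $\psi$ is $\xi$-Lipschitz with $\psi(0)=0$. In a $t$-net of this class, choose $\hat G$ by a least squares fit of $\mathsf S\circ G$ to the indicator vectors of the labels. Its component $\hat\psi$ defines $\hat\mu$ through \eqref{eq_deform}. If $\ep\le n^{-1/2}$, we skip this step and put $\hat\mu=\tilde\mu$.

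\subsection{Tuning Parameters}

We take $\xi=C_0\eb\log n$ for a large constant $C_0=C_0(d,k,L)$. Under Assumptions~\ref{as2} and \ref{as3}, respectively, we take
\begin{equation}\label{eq_t}
t=\Big(\frac{\log n}{n}\Big)^{\frac1{1+2\alpha}}+\Big(\frac{\xi^{d-1}}{n}\Big)^{\frac1{d+2\alpha}}
\quad\text{and}\quad
t=\Big(\frac{\log n}{n}\Big)^{\frac12}+\Big(\frac{\xi^{d}}{n}\Big)^{\frac1{d+2}} .
\end{equation}

\section{Theoretical Properties}\label{sc_theo}

The first result describes the error of the unsupervised step.

\begin{prop}\label{prop1}
Suppose that Assumption~\ref{as1} holds, $n$ is large and $\xi\le1/4$. With probability at least $1-N^{-2k}$, the map $\tilde\mu$ preserves geodesic distances on $\cM$ up to a factor $1\pm C\eb$, and there are an isometry $R$ of $\R^d$ and a $\xi$-Lipschitz map $\psi:\R^d\to\R^d$ with the following property. Whenever $z\in\cU$, $\|x-f(z)\|\le\sigma$ and $u=\tilde\mu(x)$,
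\begin{equation}\label{eq_prop}
|u-Rz|\le C\eb,\qquad |u+\psi(u)-Rz|\le C(\sigma+1/n).
\end{equation}
\end{prop}

On the same event, both supervised embeddings preserve geodesic distances up to a factor $1\pm C\xi$.

We write $a\approx r$ if, for every $\delta>0$ and all $n\ge n_\delta$,
\[
n^{-\delta}\,r\le a\le C(\log n)^C\,r ,
\]
uniformly in $n\le N\le n^d$ and $0\le\sigma\le1/4$. In both theorems, $L$ is any fixed number larger than a constant that depends only on $d$, $k$ and $\alpha$.

\begin{theo}\label{theo1}
Let the suprema range over all distributions satisfying Assumptions~\ref{as1} and~\ref{as2}.
\begin{itemize}
\item[(a)] With the infimum over all classifiers,
\[
\inf_{\hat H}\sup E\,\cE(\hat H)\approx
\Big\{n^{-\frac1{1+2\alpha}}+\Big(\frac{\ep^{d-1}}{n}\Big)^{\frac1{d+2\alpha}}+\sigma\Big\}^{1+\alpha}.
\]
The classifier of Section~\ref{sc_est} attains the upper bound.
\item[(b)] Fix $d'\ge d$. Restrict the infimum to classifiers that apply a half-space of $\R^{d'}$ to an unsupervised embedding $L^2\to\R^{d'}$. The embedding may be any measurable map, and the half-space may depend on all the data. Then
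\[
\inf_{\hat H}\sup E\,\cE(\hat H)\approx\Big\{n^{-\frac1{1+2\alpha}}+\ep+\sigma\Big\}^{1+\alpha}.
\]
\end{itemize}
\end{theo}

The first term in both displays is the parametric rate for a hyperplane. The middle term in (a) is a weighted geometric mean of that term and $\ep$. Hence, for $\sigma=0$, the exponent in (a) is strictly better whenever the exponent in (b) is not parametric. For $N=n$ this happens exactly when $d>k(1+2\alpha)$. Part (b) covers a fixed number of principal component scores as well as Isomap and every other unsupervised embedding of fixed dimension.

The gain needs the geometry as well as the labels. If a boundary in $[0,1]^d$ is known only to be a $C^k$ graph, the minimax exponent is $k(1+\alpha)/\{k(1+2\alpha)+d-1\}$ \citep{Ts04,CN08}. This is always smaller than the exponent in (a) with $\sigma=0$. Table~\ref{tb1} compares the three exponents.

\begin{table}[ht]
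\centering
\caption{The exponent $r$ in the excess risk $n^{-r+o(1)}$, for $N=n$, $k=2$ and $\alpha=\sigma=0$.}\label{tb1}
\begin{tabular}{lcccc}
\toprule
 & $d=2$ & $d=3$ & $d=4$ & general $d$\\
\midrule
Smoothness of the boundary alone & $2/3$ & $1/2$ & $2/5$ & $2/(d+1)$\\
Unsupervised embedding, linear classifier & $1$ & $2/3$ & $1/2$ & $2/d$\\
Supervised embedding, linear classifier & $1$ & $7/9$ & $5/8$ & $(3d-2)/d^2$\\
\bottomrule
\end{tabular}
\end{table}

Some restriction on the final classifier is unavoidable in (b), since our optimal classifier is itself a nonlinear function of $\tilde\mu$. The next theorem compares the embeddings directly and needs no such restriction.

\begin{theo}\label{theo2}
Let the suprema range over all distributions satisfying Assumptions~\ref{as1} and~\ref{as3}.
\begin{itemize}
\item[(a)] With the infimum over all embeddings,
\[
\inf_{\hat\mu}\sup E\,\cL(\hat\mu)\approx\Big[\min\Big\{\ep,\Big(\frac{\ep^d}{n}\Big)^{\frac1{d+2}}\Big\}+\sigma\Big]^2 .
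\]
The embedding of Section~\ref{sc_est} attains the upper bound.
\item[(b)] With the infimum over unsupervised embeddings, $\inf_{\hat\mu}\sup E\,\cL(\hat\mu)\approx(\ep+\sigma)^2$.
\end{itemize}
\end{theo}

For $N=n$, $\sigma=0$ and $d>2k$, the root mean squared errors are $n^{-(k+1)/(d+2)+o(1)}$ and $n^{-k/d+o(1)}$. Thus one noisy label per curve improves the exponent of manifold learning even when the curves are observed exactly. For $d\le2k$ it does not.

\begin{rem}
The upper bounds remain valid if $\|\hat X-X\|\le\sigma$ fails with probability at most $N^{-2k-1}$. Indeed, replacing $\hat X$ by $X$ on that event changes the risks by $O(N^{-2k})$. They therefore apply to curves presmoothed from discrete noisy measurements, with $\sigma$ a high-probability bound on the smoothing error. The term $\sigma$ is sharp over the class of bounded errors. We do not claim that it gives the best dependence on the number of measurements per curve.
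\end{rem}

\section{Discussion}\label{sc_dis}

When the classes have a simple description in the isometric coordinates, the two aims of supervised manifold learning are compatible. A relative distortion of order $\ep+\sigma$, up to logarithms, lets the labels correct the embedding enough to attain the minimax exponents. The manifolds in our lower bounds lie in the span of a fixed number of trigonometric functions, depending only on $d$ and $k$. Thus the lower bounds do not rely on rough sample paths or on infinitely many principal components.

Three limitations remain. First, we determine the exponents but not the factors of order $n^{o(1)}$. Second, the lower bounds use sampling densities that are bounded but not smooth. With a smooth or known density the rates may differ, and we do not claim that the gain from supervision persists. Third, the estimators search over large nets. We have not shown that an efficient algorithm, or the penalized multidimensional scaling of \citet{TZ25}, attains these exponents.

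\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop1}}

The set $\cU$ is convex, with bounded diameter and volume bounded below. Hence $\cU\cap B(z,s)$ contains a ball of radius $cs$ for all $z\in\cU$ and $s\le2L$. Put $h=C_1\eb^{1/k}$. For large $C_1$, a union bound over an $h/2$-net of $\cU$ shows that, with probability at least $1-N^{-2k}$, every point of $\cU$ is within $h$ of some $Z_i$ with $i>N/2$. We work on this event. For each such $i$, choose $u_i\in\tilde\cU$ with $\|f(Z_i)-\tilde f(u_i)\|\le2\eb$. Since $\xi\le1/4$ and $n$ is large, $\eb$ and $h$ are as small as we need.

\medskip\noindent\emph{Step 1: the two manifolds are close.}
Fix $z_0\in\cU$, and let $u_0=u_i$ for some $Z_i$ within $h$ of $z_0$. Put $P=D\tilde f(u_0)^*$ and $r=1/(2L)$. On $B(u_0,r)$, the derivative of $P\tilde f$ is within $1/2$ of $I_d$. So $P\tilde f$ is injective on this ball, and its image contains the open ball of radius $r/2$ about $P\tilde f(u_0)$. Its inverse is $2$-Lipschitz and has bounded derivatives up to order $k$. The maps
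\[
\Gamma=(P\tilde f)^{-1}\circ Pf,\qquad v=f-\tilde f\circ\Gamma
\]
are therefore defined on $B(z_0,r/4)$ and have bounded derivatives up to order $k$.

Let $s=C_2h$, with $C_2\ge1$ to be chosen. If $Z_i\in B(z_0,2s)$, then $|u_i-u_0|\le L(2s+h+4\eb)<r$. It follows that $|\Gamma(Z_i)-u_i|\le4\eb$ and $\|v(Z_i)\|\le6\eb$.

We now use the standard argument for functions with scattered zeros \citep{NWW05}. Let $T$ be the Taylor polynomial of $v$ at $z_0$ of degree $k-1$, and let $S$ be the supremum of $\|T\|$ on $\cU\cap B(z_0,s)$. This set contains a ball of radius $cs$. Equivalence of norms on polynomials, applied to each $\langle T,x\rangle$, gives $\|DT\|\le C_3S/s$ on $B(z_0,2s)$, where $C_3\geq1$ does not depend on $C_2$. Comparing each point of $\cU\cap B(z_0,s)$ with a sample point within $h$ gives
\[
S\le6\eb+Cs^k+(C_3/C_2)S .
\]
Take $C_2=2C_3$. Since $k\ge2$, we obtain
\begin{equation}\label{eq_close}
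\|v(z_0)\|\le C\eb,\qquad\|Dv(z_0)\|\le C\eb^{1-1/k}\le C\eb^{1/2}.
\end{equation}

\noindent\emph{Step 2: the strain is small.}
Suppose that $\|x-\tilde f(u_0)\|<c_1$ for some $u_0\in\tilde\cU$, where $c_1$ is a small constant. Every minimizer of $u\mapsto\|\tilde f(u)-x\|^2/2$ lies in $B(u_0,2Lc_1)$. On this ball the Hessian $I_d+\langle\tilde f(u)-x,D^2\tilde f(u)\rangle$ is at least $I_d/2$. Thus the minimizer is unique. By the implicit function theorem, $\tilde\mu$ is $C^1$ near $x$, with
\begin{equation}\label{eq_Dmu}
D\tilde\mu(x)=\{I_d+\langle\tilde f(u)-x,D^2\tilde f(u)\rangle\}^{-1}D\tilde f(u)^*,\qquad u=\tilde\mu(x).
\end{equation}
In particular, $\Phi=\tilde\mu\circ f$ is $C^1$ near $\cU$, and
\begin{equation}\label{eq_sigma}
|\tilde\mu(x)-\Phi(z)|\le2\sigma\quad\text{if }z\in\cU\text{ and }\|x-f(z)\|\le\sigma .
\end{equation}

Let $u=\Phi(z_0)$. Minimality gives $\|\tilde f(u)-f(z_0)\|\le\|v(z_0)\|\le C\eb$, so $|u-\Gamma(z_0)|\le C\eb$. By \eqref{eq_close},
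\[
Df(z_0)=D\tilde f(u)D\Gamma(z_0)+O(\eb^{1/2}).
\]
The component of $Df(z_0)$ orthogonal to the range of $D\tilde f(u)$ is thus $O(\eb^{1/2})$. By Pythagoras' theorem, the singular values of $D\tilde f(u)^*Df(z_0)$ are $1+O(\eb)$. By \eqref{eq_Dmu}, so are those of $D\Phi(z_0)$.

\medskip\noindent\emph{Step 3: from strain to deformation.}
We use the following theorem of \citet{Jo61}. Let $K\subset\R^d$ be a convex body, and let $\Phi$ be $C^1$ near $K$ with all singular values of $D\Phi$ in $[1-e,1+e]$. If $e\le c$, then $\Phi$ is uniformly within $Ce\,\mathrm{diam}(K)$ of an isometry on $K$. The constants depend only on $d$ and on an upper bound for the ratio of the diameter of $K$ to its inradius.

Apply this to $\cU\cap B(z,s)$. We get isometries $R_{z,s}$ within $C\eb s$ of $\Phi$ on these sets, and we may take $R_{z,2L}=R$ for all $z$. The choice $s=|z-z'|$ proves the claim about geodesic distances. Together with \eqref{eq_sigma}, the choice $s=2L$ proves the first inequality in \eqref{eq_prop}.

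If $s/2\le s'\le s$, then $R_{z,s}$ and $R_{z,s'}$ differ by $O(\eb s)$ on a ball of radius $cs$, so their linear parts differ by $O(\eb)$. Summing over dyadic scales gives, for $s=|z-z'|$,
\[
|(R-\Phi)(z)-(R-\Phi)(z')|\le C\eb s\log(4L/s)\le C\eb(\log n)(s+1/n).
\]
Define $\psi_0$ on $\Phi(\cU)$ by $\psi_0(\Phi(z))=Rz-\Phi(z)$. As $|\Phi(z)-\Phi(z')|\ge s/2$, we have $|\psi_0(u)-\psi_0(u')|\le\xi_0(|u-u'|+1/n)$ with $\xi_0=C\eb\log n$. Put, coordinate by coordinate,
\[
\psi(u)=\inf_{u'\in\Phi(\cU)}\{\psi_0(u')+\xi_0|u-u'|\}.
\]
This map is $\sqrt d\,\xi_0$-Lipschitz and is within $\sqrt d\,\xi_0/n$ of $\psi_0$ on $\Phi(\cU)$. Choose $C_0$ so that $\sqrt d\,\xi_0\le\xi$. Then \eqref{eq_sigma} gives the second inequality in \eqref{eq_prop}. \qed

\section{Upper Bounds in Theorems~\ref{theo1} and \ref{theo2}}

If $\xi>1/4$, then $\sigma\ge c/\log n$, and the upper bounds hold because the risks are bounded. Otherwise we condition on the curves used in the first step and assume the event of Proposition~\ref{prop1}. Its complement contributes $O(N^{-2k})$, which is smaller than each stated rate.

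We use a standard inequality for a finite class $\mathcal N$. Suppose that the excess losses $\ell_G$, $G\in\mathcal N$, are uniformly bounded, have nonnegative means, and satisfy $E\ell_G^2\le C(E\ell_G)^\kappa$ with $0<\kappa\le1$. Then the empirical minimizer based on $\lfloor n/2\rfloor$ observations has expected excess risk at most
\begin{equation}\label{eq_oracle}
3\min_{G\in\mathcal N}E\ell_G+C\{\log(2|\mathcal N|)/n\}^{1/(2-\kappa)} .
\end{equation}
To see this, put $\lambda=\{\log(2|\mathcal N|)+y\}/n$. By the inequalities of Bernstein and Young, with probability at least $1-e^{-y}$, every empirical mean is within $E\ell_G/2+C\lambda^{1/(2-\kappa)}+C\lambda$ of $E\ell_G$. Integration over $y$ gives \eqref{eq_oracle} when $\log(2|\mathcal N|)\le n$, and the other case is trivial.

We also use the bound $C(\xi/t)^q$ for the $t$-entropy, in the uniform norm, of the $\xi$-Lipschitz functions on a fixed ball of $\R^q$ that vanish at its center \citep{KT59}. It shows that the nets of \eqref{eq_class1} and \eqref{eq_class2} satisfy
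\begin{equation}\label{eq_entropy}
\log(2|\mathcal N|)\le C\{(\xi/t)^q+\log n\},
\end{equation}
with $q=d-1$ and $q=d$, respectively. The logarithm accounts for the finite-dimensional parameters.

\medskip\noindent\emph{Theorem~\ref{theo1}.}
After rotating $\theta$, write $g(z)=\theta^\top Rz-b'$. For $v\in\theta^\perp$, the function
\[
s\mapsto s+\theta^\top\psi(v+s\theta)-b'
\]
has all its slopes in $[1-\xi,1+\xi]$. Its zero $\chi(v)$ is therefore a $2\xi$-Lipschitz function of $v$. By \eqref{eq_prop}, $|b'|\le5L$ and $|\psi(0)|\le L$, so $|\chi(0)|\le8L$. The corresponding function \eqref{eq_class1} has the sign of $\theta^\top\{u+\psi(u)\}-b'$ and at least half its modulus. By \eqref{eq_prop}, the nearest member of the net agrees with the Bayes rule unless $|g(Z)|\le C(t+\sigma)$. Its excess risk is at most $C(t+\sigma)^{1+\alpha}$.

For any classifier $H$ and any $s>0$, \eqref{eq_excess} gives
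\[
P\{H(\hat X)\ne H^*(X)\}\le Cs+Ls^{-\alpha}\cE(H).
\]
Hence \eqref{eq_oracle} applies with $\kappa=1/(1+\alpha)$. By \eqref{eq_t} and \eqref{eq_entropy}, $\log(2|\mathcal N|)/n\le Ct^{1+2\alpha}$. It follows that $E\,\cE(\hat H)\le C(t+\sigma)^{1+\alpha}$. Finally,
\[
\xi\le C(\log n)^C(\ep+\sigma),\qquad(\sigma^{d-1}/n)^{1/(d+2\alpha)}\le\sigma+n^{-1/(1+2\alpha)} .
\]
This proves the upper bound in (a). For (b), take $\chi$ constant and $t=1/n$. The first inequality in \eqref{eq_prop} bounds the approximation error by $C(\eb+1/n)^{1+\alpha}$, and $\log(2|\mathcal N|)\le C\log n$.

\medskip\noindent\emph{Theorem~\ref{theo2}.}
By \eqref{eq_prop}, $\cL(\tilde\mu)\le C\eb^2$. This gives (b), and it gives (a) when $\ep\le n^{-1/2}$.

Suppose that $\ep>n^{-1/2}$, and put $\tilde Z=\tilde\mu(\hat X)$. By \eqref{eq_prop}, some function \eqref{eq_class2} satisfies $|G(\tilde Z)-AZ-b|\le C(\sigma+1/n)$. The excess squared loss of any $G$ has mean $E|\mathsf S(G(\tilde Z))-\mathsf S(AZ+b)|^2$, and its second moment is at most eight times its mean. By \eqref{eq_oracle} with $\kappa=1$, the expected excess risk of $\hat G$ is at most $C(t+\sigma)^2$. Since $\mathsf S$ is bi-Lipschitz on bounded sets,
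\[
E\,|\hat A'\hat\mu(\hat X)+\hat b'-AZ-b|^2\le C(t+\sigma)^2 .
\]
Applying the left inverse of $A$ gives $E\,\cL(\hat\mu)\le C(t+\sigma)^2$. It remains to note that $n^{-1/2}\le(\ep^d/n)^{1/(d+2)}$ and $(\sigma^d/n)^{1/(d+2)}\le\sigma+n^{-1/2}$. \qed

\section{Flat Manifolds with a Prescribed Deformation}

For the lower bounds, we deform the coordinates in such a way that each curve reveals only local increments of the deformation. The manifold must remain exactly flat, with bounded derivatives.

Fix a smooth $\vartheta\ge0$ with compact support in $(-1,1)^d$ and $\sum_{l\in\Z^d}\vartheta(\cdot-l)=1$. For $w>0$ and a finitely supported array $\beta=(\beta_l)_{l\in\Z^d}$, put
\[
\phi_\beta(u)=\sum_l\beta_l\,\vartheta(u/w-l),\qquad\Phi_\beta(u)=u+\phi_\beta(u)e_1 ,
\]
where $e_1,\dots,e_d$ is the standard basis. Let $Q_j=w(j+[0,1)^d)$ and $V_j=\{l:|l-j|_\infty\le2\}$. The \emph{pattern} at a point $u\in Q_j$ is $\pi(u)=(\beta_l-\beta_j)_{l\in V_j}$.

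\begin{lem}\label{lem_flat}
There are constants $c_0$, $C$ and $D$, depending only on $d$ and $k$, with the following property. Suppose that $w\le c_0$ and that $|\beta_l-\beta_{l'}|\le c_0w^{k+1}$ whenever $|l-l'|_\infty\le1$. Then there is a smooth $F_\beta:\R^d\to\R^D$ such that
\begin{itemize}
\item[(i)] $DF_\beta^\top DF_\beta=D\Phi_\beta^\top D\Phi_\beta$;
\item[(ii)] its derivatives of orders $1,\dots,k$ are bounded by $C$, and its first $d$ coordinates are $u/2$;
\item[(iii)] for fixed $w$, $F_\beta(u)$ is a measurable function of $(u,\pi(u))$ alone.
\end{itemize}
\end{lem}

The lemma is a local isometric perturbation result in the spirit of \citet{Gu91}. We give a direct proof that keeps track of (iii). It uses once the theorem of \citet{Na56} that a compact smooth Riemannian manifold has a smooth isometric embedding in a Euclidean space.

\begin{proof}
Call $DF^\top DF$ the metric of $F$. Metrics add when maps are concatenated. Write $y=u/w$ and $s_{ll'}=(\beta_l-\beta_{l'})/w^{k+1}$. Since the translates of $\vartheta$ sum to one,
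\begin{equation}\label{eq_grad}
\nabla\phi_\beta(u)=w^k\sum_{|l-l'|_\infty\le1}s_{ll'}\,\vartheta(y-l')\nabla\vartheta(y-l).
\end{equation}
The required metric is $I_d+S$, where
\[
S=e_1\nabla\phi_\beta^\top+\nabla\phi_\beta e_1^\top+\nabla\phi_\beta\nabla\phi_\beta^\top .
\]
By \eqref{eq_grad}, the derivatives of $S$ of order $i\le k$ are $O(w^{k-i})$.

\emph{The linear term.} Let $v$ range over the vectors $e_a$ and $e_a\pm e_b$ with $a<b$. Then $\sum_vvv^\top=(2d-1)I_d$, and there are fixed linear functionals $\lambda_v$ with $S=\sum_v\lambda_v(S)vv^\top$. Put $\tau^2=1/\{4(2d-1)\}$ and $a_v=\tau+\lambda_v(S)/(2\tau)$. The map
\[
F^{(1)}(u)=\big(a_v\cos v^\top u,\ a_v\sin v^\top u\big)_v
\]
has metric $I_d/4+S+w^{2k-2}J(y)$, where
\[
w^{2k-2}J(y)=\frac1{4\tau^2}\sum_v\big\{\lambda_v(S)^2vv^\top+\nabla_u\lambda_v(S)\nabla_u\lambda_v(S)^\top\big\}.
\]

\emph{The remainder.} By \eqref{eq_grad}, for each $j\in\Z^d$ we have a finite expansion
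\[
\vartheta(y-j)J(y)=\sum_\nu P_{\nu,j}\,T_\nu(y-j).
\]
The $T_\nu$ are fixed smooth symmetric matrix fields supported in the support of $\vartheta$. Each $P_{\nu,j}$ is a fixed polynomial in $w$ and in those $s_{ll'}$ with $l,l'$ within sup-distance one of $j$. It vanishes when these $s_{ll'}$ do, so $|P_{\nu,j}|\le Cc_0$.

Write $p\odot q=(pq^\top+qp^\top)/2$. Every smooth scalar function $h$ satisfies
\[
2h\,e_a\odot e_b=\nabla(hy_a)\odot\nabla y_b+\nabla(hy_b)\odot\nabla y_a-\nabla h\odot\nabla(y_ay_b).
\]
Apply this to every entry of every $T_\nu$. The functions $y_a$ and $y_ay_b$ may be multiplied by a cutoff that equals one near the support of $\vartheta$. Collect all the functions that occur into one map $\Theta$, which is fixed, smooth and compactly supported in $(-1,1)^d$. Then $T_\nu=D\Theta^\top M_\nu D\Theta$ for constant symmetric matrices $M_\nu$. For small $c_0$ we can define
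\[
\Theta_j(y)=\Big(I-\sum_\nu P_{\nu,j}M_\nu\Big)^{1/2}\Theta(y-j).
\]
The maps $\Theta_j$ with $j$ in one residue class modulo $2\Z^d$ have disjoint supports. Sum them within each class and concatenate the $2^d$ sums. The resulting map $F^{(2)}$ has bounded derivatives. Its metric is $G_0-J$, where $G_0=\sum_j(D\Theta^\top D\Theta)(\cdot-j)$ is fixed, smooth and periodic.

Choose a constant $K_1$ such that $K_1I_d-G_0$ is positive definite. Nash's theorem on the torus gives a fixed smooth periodic map $F^{(3)}$ with this metric. Put
\[
F_\beta(u)=\Big(\frac u2,\ F^{(1)}(u),\ w^kF^{(2)}(u/w),\ w^kF^{(3)}(u/w),\ \big(\tfrac12-K_1w^{2k-2}\big)^{1/2}u\Big).
\]
The five metrics sum to $I_d+S$, which proves (i). The scaling gives (ii). If $u\in Q_j$, then only the $\Theta_{j'}$ with $|j'-j|_\infty\le1$ contribute, so only differences within $V_j$ occur. This proves (iii).
\end{proof}

We identify $\R^D$ with the span of $D$ orthonormal trigonometric functions. By \eqref{eq_grad}, $\Phi_\beta$ is a diffeomorphism with $D\Phi_\beta=I_d+O(w^k)$ and bounded derivatives up to order $k$. Hence $([0,1]^d,F_\beta\circ\Phi_\beta^{-1})$ is admissible when $L$ is large and $w$ is small.

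\section{Hiding the Deformation}

Fix $\delta\in(0,1)$ and a large constant $\gamma$. From now on, constants may depend on $\delta$ and $\gamma$, and $n$ is large. Choose an integer $m>(\gamma+2)/\delta$. Let $1/w$ be the least even integer exceeding $N^{(1+\delta)/d}$, and put
\[
a=w^{k+1}/\log^2n,\qquad\ep_0=w^k/\log^3n\ \ge\ \ep\,n^{-(k+1)\delta}.
\]
A \emph{profile} is an $8\ep_0$-Lipschitz function $\varphi$ supported in $[1/8,3/8]^d$. Let $\Lambda_0=\{l:wl\in[1/16,7/16]^d\}$. Given a profile, set
\begin{equation}\label{eq_beta}
\beta_l=\varphi(wl)+a\zeta_l\one\{l\in\Lambda_0\},
\end{equation}
where the $\zeta_l$ are independent with density $e^{-|s|}/2$. For a large constant $C$, the event $\cB=\{\max_{l\in\Lambda_0}|\zeta_l|>C\log n\}$ has probability at most $n^{-\gamma}$. Outside $\cB$, Lemma~\ref{lem_flat} applies and
\begin{equation}\label{eq_noise}
\sup|\phi_\beta-\varphi|\le Cw^{k+1}/\log n .
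\end{equation}

Under uniform sampling, averaging the patterns would reveal the gradient of $\varphi$. The next lemma removes this information by a random choice of the sampling density. Coupling a design density to an unknown function goes back at least to \citet{RTLV09}. Moment matching is used for lower bounds by \citet{LNS99} and, under rough random designs, by \citet{AP26}. Here neighboring patterns are dependent, so we match their joint laws on whole clusters of cells.

\begin{lem}\label{lem_mask}
For each profile there is a joint law of $(\beta,p)$, with $\beta$ as in \eqref{eq_beta} and $p$ a density on $[0,1]^d$ with values in $[1/2,3/2]$, such that the following holds. Given $(\beta,p)$, draw $U_1,\dots,U_{N'}$ independently from $p$, where $N'\le2N$. There is an event $\cC$, defined by the $U_i$ alone, with probability at most $n^{-\gamma}$ under every profile. If two profiles agree at all points within sup-distance $4mw$ of a Borel set $O$, then
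\begin{equation}\label{eq_obs}
\big(U_i,\ \pi(U_i),\ \phi_\beta(U_i)\one\{U_i\in O\}\big)_{i\le N'}
\end{equation}
has the same law under both, when restricted to the complement of $\cC$.
\end{lem}

In particular, $O=\emptyset$ shows that this restricted law of the points and their patterns is the same for all profiles.

\begin{proof}
Let $\Lambda$ index the cells $Q_j$ in the left half $\{u_1<1/2\}$ of the unit cube. Call $j$ and $j'$ adjacent if $V_j\cap V_{j'}\ne\emptyset$. For a connected set $T\subset\Lambda$, let $j_T$ be its lexicographically first element and let $V_T=\bigcup_{j\in T}V_j$.

\emph{Likelihood ratios.} For connected $T$, define
\[
W_T=\exp\Big[\frac1a\sum_{l\in V_T\cap\Lambda_0}\big\{|\beta_l-\varphi(wl)|-|\beta_l-\varphi(wj_T)|\big\}\Big].
\]
If $|T|\le m$, then $|\log W_T|\le C\ep_0w/a=C/\log n$ for every $\beta$. Call $S\subset\Lambda$ \emph{sparse} if each of its components has at most $m$ elements. For such a set, let $W_S$ be the product of the $W_T$ over its components, with $W_\emptyset=1$.

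The sets $V_T$ of distinct components are disjoint, so $W_S$ is a probability density with respect to the law of $\beta$. Under the tilted law, the coefficients on these sets are jointly distributed as
\begin{equation}\label{eq_tilt}
\beta_l=\varphi(wj_T)+a\zeta_l\one\{l\in\Lambda_0\},\qquad l\in V_T .
\end{equation}
This also holds when $V_T\not\subset\Lambda_0$, because $\varphi$ then vanishes on $wV_T$. Thus the tilt makes the profile constant on each component.

For sparse $T$, put $\kappa(T)=\sum_{T'\subset T}(-1)^{|T\setminus T'|}\log W_{T'}$. Since $\log W$ is additive over nonadjacent sets, $\kappa(T)=0$ unless $T$ is nonempty and connected. In that case $|\kappa(T)|\le C/\log n$. By M\"obius inversion,
\begin{equation}\label{eq_mobius}
W_S=\prod_{T\subset S}e^{\kappa(T)}\quad\text{for every sparse }S.
\end{equation}

\emph{The density.} Let $\mathcal K$ be the family of nonempty connected subsets of $\Lambda$ with at most $m$ elements. Each $j$ belongs to a bounded number of them. Let $\lambda$ be the uniform law on a short fixed interval centered at $1$. The Gram matrix of $1,q,\dots,q^m$ in $L^2(\lambda)$ is invertible, so there is a polynomial $h$ with
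\[
\int h\,d\lambda=0,\qquad\int q^ih(q)\,d\lambda(q)=\int q^i\,d\lambda(q)\quad(1\le i\le m).
\]
Given $\beta$, and independently for $T\in\mathcal K$, draw $(q_{T,j})_{j\in T}$ from the density
\[
1+(e^{\kappa(T)}-1)\prod_{j\in T}h(q_{T,j})
\]
with respect to $\lambda^{\otimes T}$. This function integrates to one and is positive for large $n$. Put $q_j=\prod_{T\ni j}q_{T,j}$. If the interval is short enough, then $q_j\in[1/2,3/2]$. Define $p=q_j$ on $Q_j$, and $p=2-q_j$ on the twin cell $Q_j+e_1/2$. This is a probability density on the cube.

Let $0\le\nu_j\le m$ be integers such that $S=\{j:\nu_j>0\}$ is sparse. By the choice of $h$, the conditional mean of $\prod_{j\in T}q_{T,j}^{\nu_j}$ equals its mean under $\lambda^{\otimes T}$, multiplied by $e^{\kappa(T)}$ if $T\subset S$ and by one otherwise. By \eqref{eq_mobius},
\begin{equation}\label{eq_moment}
E\Big(\prod_jq_j^{\nu_j}\Bigm|\beta\Big)=K_\nu W_S ,
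\end{equation}
where $K_\nu$ depends on neither $\beta$ nor the profile.

\emph{The exceptional event.} Let $j(u)\in\Lambda$ be the index of the cell or twin cell containing $u$. A cell and its twin always have total mass $2w^d$, so the $j(U_i)$ are independent and uniform on $\Lambda$. Let $\cC$ be the event that a component of $\{j(U_i):i\le N'\}$ receives more than $m$ points, counted with multiplicity. On $\cC$, some $m+1$ of the points have indices forming a connected set. Hence
\[
P(\cC)\le CN(Nw^d)^m\le CN^{1-m\delta}\le n^{-\gamma}.
\]

\emph{Equality of the laws.} Fix a configuration $(u_i)$ outside $\cC$, and let $\Psi$ be a bounded function of \eqref{eq_obs} at this configuration. It suffices to show that $E\{\Psi\prod_ip(u_i)\}$ is the same for both profiles.

Expand $\prod_ip(u_i)$ into monomials in the $q_j$. Each monomial has exponents at most $m$ and a sparse support $S$. Moreover, $S$ contains $j(u_i)$ for every $u_i$ in the left half. By \eqref{eq_moment}, the monomial contributes a fixed multiple of $E(\Psi W_S)$.

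In the right half, the patterns and $\phi_\beta$ vanish. In the left half, we evaluate $E(\Psi W_S)$ through \eqref{eq_tilt}. The constants $\varphi(wj_T)$ cancel from every pattern. They matter only through $\phi_\beta(u_i)$ for points $u_i\in O$ with $j(u_i)\in T$. For such a point, $wj_T$ is within sup-distance $4mw$ of $u_i$, so the two profiles agree at $wj_T$. Thus $E(\Psi W_S)$ is the same for both.
\end{proof}

Outside $\cB$, each pair $(\beta,p)$ defines a distribution satisfying Assumption~\ref{as1}, namely
\[
U\sim p,\qquad Z=\Phi_\beta(U),\qquad\hat X=X=F_\beta(U).
\]
Indeed, $\Phi_\beta$ maps the unit cube onto itself, and $Z$ has a density in $[1/4,2]$. By Lemma~\ref{lem_flat}(iii), any statistic of the curves is a function of the pairs $(U_i,\pi(U_i))$. We extend that function arbitrarily to patterns for which the lemma does not apply.

\section{Lower Bounds in Theorems~\ref{theo1} and \ref{theo2}}

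\subsection{A Testing Bound}

Let $cn^{-1/d}\le\rho\le1/4$, and now put $t=\ep_0\rho$. Take disjoint open cubes $B_1,\dots,B_K\subset[1/8,3/8]^d$ of side $\rho$, with centers $o_r$. For $\omega\in\{-1,1\}^K$, define the profile
\[
\varphi_\omega(u)=t\sum_{r=1}^K\omega_r\min\{1,(2-8|u-o_r|_\infty/\rho)_+\}.
\]
It equals $\omega_rt$ on the core $B_r^\circ=\{|u-o_r|_\infty\le\rho/8\}$. Since $\rho/w\ge cn^{\delta/d}$, \eqref{eq_noise} gives $|\phi_\beta-\varphi_\omega|\le t/4$ outside $\cB$.

Draw the label at $U$ from a law $\mathsf Q(U,\phi_\beta(U))$. We will specify $\mathsf Q(u,s)$ for $|s|\le2t$ and truncate larger values of $s$. Let $P_\omega$ be the joint law of $(\beta,p)$, the training data and a new point $U_0$. Write $\bar P$ and $\bar E$ for averages over uniform $\omega$. The worst-case risk of any procedure is at least the $\bar E$-mean of its risk multiplied by $\one_{\cB^c}$.

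The next lemma is a form of Assouad's argument. Let $\mathsf H$ denote the Hellinger distance.

\begin{lem}\label{lem_test}
Suppose that
\begin{equation}\label{eq_hell}
n\int_{B_r}\sup_{|s|\le2t}\mathsf H^2\{\mathsf Q(u,s),\mathsf Q(u,0)\}\,du\le c_2
\end{equation}
for a sufficiently small absolute constant $c_2$. Let $A_r\subset B_r$ have volume at least $100n^{-\gamma}$. Then every sign $\hat\omega$ computed from the training data and $(U_0,\pi(U_0))$ satisfies
\[
\bar P(U_0\in A_r,\ \hat\omega\ne\omega_r,\ \cB^c)\ge|A_r|/8 .
\]
\end{lem}

\begin{proof}
Let $\omega$ and $\omega'$ differ only in coordinate $r$. Modify both experiments by drawing the training labels in $B_r$ from $\mathsf Q(U_i,0)$. Since $\rho/4>4mw$, Lemma~\ref{lem_mask} applies with $O=[0,1]^d\setminus B_r$ and $N'=N+1$. The modified data therefore have the same law outside $\cC$. In the modified experiments, the two probabilities of an error with $U_0\in A_r$ sum to at least $|A_r|/2-n^{-\gamma}$.

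Condition on $(\beta,p,U_0)$, outside $\cB$. The training observations are then independent. By \eqref{eq_hell}, the modification changes their law by at most $1/100$ in total variation. Removing $\cB$ and undoing the modification thus lowers each error probability by at most $n^{-\gamma}+3|A_r|/200$. Their sum remains at least $|A_r|/4$. Averaging over $\omega$ completes the proof.
\end{proof}

The volumes used below are at least a negative power of $n$ that does not depend on $\gamma$. We choose $\gamma$ so that $n^{-\gamma}$ is negligible compared with all of them.

\subsection{Proof of the Lower Bound in Theorem~\ref{theo1}(a)}

Take $K\ge c\rho^{1-d}$ cubes centered on $\{u_1=1/4\}$, and let $g(z)=z_1-1/4$. Define $\mathsf Q(u,s)$ as the Bernoulli law with
\begin{equation}\label{eq_labels}
2\eta-1=\sign(v)|v|^\alpha,\qquad v=u_1-1/4+s\,\one\{|u_1-1/4|\le4t\}.
\end{equation}
Outside $\cB$, the value of $v$ at $s=\phi_\beta(u)$ has the sign of $g(\Phi_\beta(u))$ and is within a factor of two of it. So Assumption~\ref{as2} holds. The left side of \eqref{eq_hell} is at most $Cn\rho^{d-1}t^{1+2\alpha}$. It is small enough if
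\[
\rho=c\min\{1,(n\ep_0^{1+2\alpha})^{-1/(d+2\alpha)}\},
\qquad t=c\min\{\ep_0,(\ep_0^{d-1}/n)^{1/(d+2\alpha)}\}.
\]

Let $A_r=B_r^\circ\cap\{|u_1-1/4|\le t/4\}$, which has volume of order $t\rho^{d-1}$. Outside $\cB$, we have $\omega_rg(\Phi_\beta(u))\ge t/2$ on $A_r$. The Bayes label there is determined by $\omega_r$, and $|2\eta-1|\ge(t/2)^\alpha$. Lemma~\ref{lem_test} with $\hat\omega=2\hat H(X_0)-1$, together with \eqref{eq_excess}, bounds the worst-case excess risk below by
\[
ct^\alpha\sum_r|A_r|\ge ct^{1+\alpha}.
\]

The other two terms arise already for a known linear $f$ and uniform $Z$. For the parametric term, take $t=cn^{-1/(1+2\alpha)}$ and use \eqref{eq_labels} with the two constants $s=\pm t$. The two samples have total variation distance at most $1/2$. The Bayes rules disagree on $\{|z_1-1/4|\le t/2\}$, where $|2\eta-1|\ge(t/2)^\alpha$. This gives the lower bound $cn^{-(1+\alpha)/(1+2\alpha)}$.

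For the term in $\sigma>0$, use \eqref{eq_labels} with $s=0$, and form $\hat X$ by rounding the first coordinate of $Z$ to $1/4+\sigma\Z$. The two halves of the slab $\{|z_1-1/4|<\sigma/2\}$ become indistinguishable. Every classifier then has excess risk at least $c\sigma^{1+\alpha}$.

Finally, if $(\ep_0^{d-1}/n)^{1/(d+2\alpha)}$ exceeds $\ep_0$, then it is at most $n^{-1/(1+2\alpha)}$. The three bounds therefore give a constant multiple of the rate in (a), with $\ep_0$ in place of $\ep$. Since $\ep_0\ge\ep n^{-(k+1)\delta}$ and $\delta$ is arbitrary, the result follows. \qed

\subsection{Proof of the Lower Bound in Theorem~\ref{theo1}(b)}

By (a), it remains to prove the bound $c\ep_0^{1+\alpha}$. Choose a constant $K$ with $(K+1)^{d'+1}e^{-K/8}\le1/2$. Since $d\ge2$, the preceding construction accommodates $K$ cubes for a small constant $\rho$. Then $t$ and each $|A_r|$ are of order $\ep_0$. Put $V=\prod_r|A_r|$.

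Let $\hat\mu$ be an unsupervised embedding into $\R^{d'}$. For points $u^{(r)}\in A_r$, let $\Delta$ be the least number of errors that a half-space makes on the $K$ points $\hat\mu(F_\beta(u^{(r)}))$ with labels $\omega_r$. Outside $\cB$, every half-space rule $H$ satisfies
\begin{align}
\cE(H\circ\hat\mu)&\ge ct^{1+\alpha}\sum_r\frac1{|A_r|}\int_{A_r}\one\{2H(\hat\mu(F_\beta(u)))-1\ne\omega_r\}\,du\notag\\
&\ge\frac{ct^{1+\alpha}}{V}\int_{A_1\times\dots\times A_K}\Delta .\label{eq_vc}
\end{align}

Draw $K$ additional points $U'_r$ from $p$, and let $\mathcal A$ be the event that $U'_r\in A_r$ for all $r$. Then $P_\omega(\mathcal A)\ge2^{-K}V$. Apply Lemma~\ref{lem_mask} with $O=\emptyset$ and $N'=N+K$. Outside $\cC$, the joint law of all points and patterns does not depend on $\omega$. Hence $\omega$ is uniform given these variables, which determine the $K$ embedded points.

Half-spaces realize at most $(K+1)^{d'+1}$ sign vectors on $K$ points. By Hoeffding's inequality and the choice of $K$, the conditional probability that $\Delta\ge K/4$ is at least $1/2$. Therefore
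\[
\bar E(\Delta\one_{\mathcal A}\one_{\cB^c})\ge(K/8)(2^{-K}V-n^{-\gamma})-Kn^{-\gamma}\ge cV .
\]
Since $p\le3/2$, the integral in \eqref{eq_vc}, multiplied by $\one_{\cB^c}$, has mean at least $(2/3)^KcV$. This gives the bound $c\ep_0^{1+\alpha}$, even for the best half-space. \qed

\subsection{Proof of the Lower Bounds in Theorem~\ref{theo2}}

We first remove the affine map from the loss. Let $\Omega$ be the right half of the unit cube. In all the models constructed above, $Z=U$ and $F_\beta=F_0$ on $\Omega$. Given $\hat\mu$, let $\hat T$ be the affine least squares fit of $u$ on $\hat\mu(F_0(u))$ over $\Omega$ with the smallest coefficient norm. Put $\hat T=0$ if $\hat\mu\circ F_0$ is not square integrable there. Let $\bar\mu$ be $\hat T\circ\hat\mu$ followed by projection onto the unit cube. This is an estimator, and it is unsupervised if $\hat\mu$ is. We claim that, conditionally on the training data,
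\begin{equation}\label{eq_affine}
E|\bar\mu(X)-Z|^2\le C\cL(\hat\mu).
\end{equation}

This is trivial unless $\cL(\hat\mu)$ is below a small constant. In that case, take any affine $T$ for which $\lambda^2=E|Z'-Z|^2$ is small, where $Z'=T\hat\mu(X)$. The Gram matrix of $(1,Z')$ on $\Omega$ is close to that of $(1,u)$, so its least eigenvalue is bounded below. In particular, $T$ is invertible. By the definition of $\hat T$, the map $T'=\hat TT^{-1}$ satisfies
\[
\|T'Z'-Z'\|_{L^2(\Omega)}\le2\|Z'-u\|_{L^2(\Omega)}\le C\lambda .
\]
Thus the coefficients of $T'-\mathrm{id}$ are $O(\lambda)$, and $E|T'Z'-Z|^2\le C\lambda^2$. Taking the infimum over $T$ proves \eqref{eq_affine}.

Now place $K\ge c\rho^{-d}$ cubes in $[1/8,3/8]^d$. Let $\mathsf Q(u,s)$ have log-odds $A(u+se_1)$, where $A$ consists of $I_d$ followed by zero rows. Then Assumption~\ref{as3} holds outside $\cB$. The left side of \eqref{eq_hell} is at most $Cn\rho^dt^2$, so we may take
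\[
\rho=c\min\{1,(n\ep_0^2)^{-1/(d+2)}\},\qquad t=c\min\{\ep_0,(\ep_0^d/n)^{1/(d+2)}\}.
\]
Let $A_r=B_r^\circ$, and let $\hat\omega$ be the sign of $e_1^\top\{\bar\mu(X_0)-U_0\}$. Outside $\cB$, an error with $U_0\in A_r$ implies $|\bar\mu(X_0)-Z_0|\ge t/2$. Lemma~\ref{lem_test} and \eqref{eq_affine} give the lower bound $ct^2\sum_r|A_r|\ge ct^2$.

If $\hat\mu$ is unsupervised, its risk does not depend on the law of the labels. We may then apply Lemma~\ref{lem_test} with a constant $\mathsf Q$, for which \eqref{eq_hell} holds with $\rho=1/4$. This gives the lower bound $c\ep_0^2$.

In the rounding example above, the first coordinate of $Z$ has mean conditional variance at least $c\sigma^2$ given $\hat X$. Hence $\cL(\hat\mu)\ge c\sigma^2$ there for every embedding. Since $\delta$ is arbitrary, both lower bounds follow. \qed

\end{document}
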